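\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}

\begin{document}

\title{\bf Set Values of Nonzero Sum Games with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
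\maketitle

\begin{abstract}
The set value of a nonzero sum stochastic differential game is represented through path dependent selectors of its set valued Hamiltonian. We ask how much of the path has to be remembered. Consider the loss in the best weighted sum of equilibrium payoffs when the players keep only $m$ memory states, besides the time and the current state. We assume drift controls, a short horizon, a smooth terminal payoff, and a Hamiltonian whose convex hull is a smoothly varying, smooth and uniformly convex body. For two players there are then exactly three possibilities: the loss is zero already for $m=1$, it is of order $m^{-4/3}$, or it is of order $m^{-1}$. Lie brackets determined by the Hamiltonian and the terminal payoff decide which case occurs. For $N$ players, under the same assumptions, the loss is $O(m^{-1/(N-1)})$ and this exponent is sharp. As a by-product, state dependent selectors need not generate the set value, which answers a question of Qiao and Zhang.
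\end{abstract}

\noindent{\bf Keywords.} Nonzero sum games, set values, set valued Hamiltonians, finite automata, Lie brackets

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A15, 60H10, 60H07, 65C30

\section{Introduction}

A nonzero sum game usually has many equilibrium payoffs. Feinstein-Rudloff-Zhang \cite{FRZ} collect the limits of the payoffs of approximate equilibria into one object, the set value. For stochastic differential games with drift controls, Qiao-Zhang \cite{QZ} represent this set by backward SDEs whose drivers are selected from a set valued Hamiltonian. The Hamiltonian depends on the path only through the current state, but the selectors may depend on the whole past. Whether state dependent selectors would give the same set is left open in \cite[Remark 4.9 (iii)]{QZ}.

In this paper we ask a quantitative question: \emph{how much of the path must an equilibrium remember?} The players see the time and the current state for free. Everything else they know about the past must be held in a memory with $m$ states, which may be updated in continuous time by any measurable rule. Deviations are not restricted. Given weights for the players, let $L_m$ be the amount by which this restriction lowers the largest weighted sum of equilibrium payoffs.

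All our results assume a short horizon, a smooth terminal payoff, and a Hamiltonian whose convex hull is a smoothly varying, smooth and uniformly convex body. They come in three parts. First, for two players we determine the order of $L_m$ in every such game and for all weights:
\[
L_1=0,\qquad\mbox{or}\qquad L_m\asymp m^{-4/3},\qquad\mbox{or}\qquad L_m\asymp m^{-1}.
\]
So accuracy $\e$ takes one state, about $\e^{-3/4}$ states, or about $\e^{-1}$ states, and no other behavior is possible. All three cases occur.

Second, for $N$ players we prove $L_m\le Cm^{-1/(N-1)}$. This improves to $Cm^{-4/(3(N-1))}$ under a commutation condition, which always holds when the state is one dimensional. Each bound has a matching lower bound under a rank condition, and the first is attained by a simple public good game. Moreover, if the loss vanishes for some finite $m$, then it vanishes for $m=1$.

Third, we give a game with a Lipschitz continuous and separable Hamiltonian, in the sense of \cite{QZ}, in which the loss is positive for all weights and all $m$. The case $m=1$ answers the question of \cite{QZ} in the negative.

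The exponents have a simple heuristic explanation. Along the best equilibrium the weights evolve as a diffusion on the sphere of dimension $N-1$, driven by the state. The loss is comparable to the least mean square error with which $m$ states can track this diffusion. Rounding the weights once would cost $m^{-2/(N-1)}$, but they have to be rounded again and again. Over a time $\delta^2$, the part of their motion which cannot be read off the endpoints of the path is a L\'evy area, of size $\delta^2$. If the relevant vector fields commute, it is a time integral of the path, of size $\delta^3$. A grid of mesh $\delta^r$, with $r=2$ or $r=3$ respectively, therefore calls for $\delta^{-2}$ roundings. It has $\delta^{-r(N-1)}$ points and produces a total variance $\delta^{2r-2}$. The main difficulty is to show that no other use of the memory does better.

We now discuss earlier work. The closest results are qualitative: \cite{FRZ} shows by discrete time examples that one cannot in general restrict to state dependent equilibria. Finite automata were used in repeated games by Rubinstein \cite{Ru}, and Kalai-Stanford \cite{KaS} proved that they approximate subgame perfect equilibria of discounted games. For statistical estimation with finite memory, see Hellman-Cover \cite{HC} and Leighton-Rivest \cite{LR}. The use of continuation values as a state is due to Abreu-Pearce-Stacchetti \cite{APS}, and their motion along the boundary of the payoff set appears in Sannikov \cite{Sa} and in the set valued HJB equations of Iseri-Zhang \cite{IZ}. Our weights are the dual state, as in Marcet-Marimon \cite{MM}. They form the adjoint process in the maximum principle of Peng \cite{Pe}.

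The role of commuting vector fields for SDEs is classical, see Doss \cite{Do} and Sussmann \cite{Su}. Clark-Cameron \cite{CC} and M\"uller-Gronbach \cite{MG} bound the error of approximating an SDE from finitely many observations of the Brownian path. Here the observations are unlimited and the storage is limited, and we are not aware of earlier sharp rates for this problem. Our upper bounds use randomized rounding, as in the dual quantization of Pag\`es-Wilbertz \cite{PW}. Our lower bounds use the gradient estimates of Kusuoka-Stroock \cite{KS} and Kusuoka \cite{Ku}.

The paper proceeds as follows. We define set values with finite memory in \S\ref{s-setting}. We treat $N$ players in \S\ref{s-N}, and two players in \S\ref{s-two}, where we also address the question of \cite{QZ}. Two technical proofs are given in the Appendix.

\section{Set values with finite memory}\label{s-setting}

We work in the weak formulation of \cite{QZ}. Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)_{t\le T}$, and let $X\equiv B$. There are $N\ge2$ players. We write $n:=N-1$, and $\Sp$ is the unit sphere of $\R^N$. Player $i$ chooses a progressively measurable process $\alpha^i$ with values in a Euclidean domain $A_i$, possibly closed, and $A:=A_1\times\cdots\times A_N$. The data are
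\[
b:[0,T]\times\R^d\times A\to\R^d,\qquad f:[0,T]\times\R^d\times A\to\R^N,\qquad g:\R^d\to\R^N .
\]
Let $\PP^\alpha$ be the Girsanov measure under which $X$ has drift $b(t,X_t,\alpha_t)$. The payoff vector is
\[
J(\alpha):=\E^{\PP^\alpha}\Big[g(X_T)+\int_0^Tf(t,X_t,\alpha_t)dt\Big].
\]
We write $\alpha\in\cE_\e$ if no player can gain more than $\e$ by changing only his own control. The set value is
\[
\V:=\bigcap_{\e>0}\big\{y\in\R^N:\ |y-J(\alpha)|<\e\ \mbox{for some}\ \alpha\in\cE_\e\big\}.
\]

For $z\in\R^{N\times d}$, denote its rows by $z^i$ and its columns by $z_k$. For $\theta=(t,x,z)$, put
\[
h_i(\theta,a):=f_i(t,x,a)+b(t,x,a)\cdot z^i,\qquad \bar h_i(\theta,a):=\sup_{\tilde a_i\in A_i}h_i\big(\theta,(a^{-i},\tilde a_i)\big).
\]
We write $a\in\cE_\e(\theta)$ if $h_i(\theta,a)\ge\bar h_i(\theta,a)-\e$ for all $i$. The set valued Hamiltonian is
\[
\HH(\theta):=\bigcap_{\e>0}\big\{y\in\R^N:\ |y-h(\theta,a)|<\e\ \mbox{for some}\ a\in\cE_\e(\theta)\big\}.
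\]
For a square integrable progressively measurable $\R^N$-valued process $\eta$, let $(Y^\eta,Z^\eta)$ solve
\[
Y^\eta_t=g(X_T)+\int_t^T\eta_sds-\int_t^TZ^\eta_sdB_s .
\]
We keep the standing assumptions of \cite{QZ}.

\begin{assum}\label{a-QZ}
The functions $b,f,g$ are bounded and uniformly continuous. The set $\HH(\theta)$ is nonempty, and is continuous in $\theta$ for the Hausdorff distance.
\end{assum}

If $C_0$ is a bound for $b$ and $f$, then
\begin{equation}\label{growth}
|y^i|\le C_0(1+|z^i|)\qquad\mbox{for all } y\in\HH(t,x,z)\mbox{ and all }i.
\end{equation}
We shall use the following facts from \cite{QZ}. They are, in order, Propositions 2.5 and 2.6, Remark 2.4, Theorem 3.3, and estimate (3.7) combined with Proposition 3.1 there.

\begin{prop}[Qiao-Zhang]\label{p-QZ}
Let Assumption \ref{a-QZ} hold.

(i) $\V$ and $\HH(\theta)$ are compact. If $A$ is compact, then $\HH(\theta)$ is the set of Nash equilibrium payoffs of the static game $h(\theta,\cdot)$.

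(ii) $J_i(\alpha)$ and $\sup_{\tilde\alpha^i}J_i(\alpha^{-i},\tilde\alpha^i)$ are the initial values of the scalar BSDEs with terminal value $g_i(X_T)$ and drivers $h_i(t,X_t,\cdot,\alpha_t)$ and $\bar h_i(t,X_t,\cdot,\alpha_t)$, respectively. We denote by $(Y^\alpha,Z^\alpha)$ the solution corresponding to $h$.

(iii) If $\eta_t\in\HH(t,X_t,Z^\eta_t)$, $dt\times d\PP$-a.e., then $Y_0^\eta\in\V$.

(iv) Uniformly over $\alpha\in\cE_\e$, as $\e\to0$,
\[
\E\int_0^T{\rm dist}^{3/2}\big(h(t,X_t,Z^\alpha_t,\alpha_t),\HH(t,X_t,Z^\alpha_t)\big)dt\to0 .
\]
\end{prop}

We now introduce the object of this paper.

\begin{defn}\label{d-memory}
(i) An \emph{$m$-state memory} is a progressively measurable process $I$, with values in a set of at most $m$ elements, such that for all $s\le t$ the variable $I_t$ is a.s.\ a Borel function of $I_s$ and $(X_u)_{s\le u\le t}$.

(ii) A process is \emph{$I$-driven} if it equals $F(t,X_t,I_t)$, $dt\times d\PP$-a.e., for some Borel function $F$. It \emph{has $m$ states} if it is $I$-driven for some $m$-state memory $I$.

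(iii) The set value with $m$ states, and the loss at the weight $\la_0\in\Sp$, are
\begin{gather*}
\V^m:=\bigcap_{\e>0}\big\{y:\ |y-J(\alpha)|<\e\ \mbox{for some $\alpha\in\cE_\e$ which has $m$ states}\big\},\\
L_m(\la_0):=\sup_{y\in\V}\la_0\cdot y-\sup_{y\in\V^m}\la_0\cdot y .
\end{gather*}
\end{defn}

The sets $\V^1\subset\V^2\subset\cdots\subset\V$ are compact, and the controls with one state are the state dependent ones. Note that the memory may change with $\e$, and that it may be updated arbitrarily often. The next lemma is proved in the Appendix.

\begin{lem}\label{l-memory}
Let $I$ be an $m$-state memory.

(i) For $t_1\le T$ and bounded Borel $F$, the martingale $\E[F(X_{t_1},I_{t_1})|\cF_t]$ is $I$-driven on $[0,t_1]$.

(ii) Let $F(t,x,i,z)$ be Borel, bounded at $z=0$, and uniformly Lipschitz in $z$. Then the solution $(Y,Z)$ of the BSDE with driver $F(t,X_t,I_t,\cdot)$ and terminal value $g(X_T)$ is $I$-driven.
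\end{lem}

Our additional assumption is the following. Here $C_b^\infty$ means smooth and bounded, with bounded derivatives of all orders, and $R_0:=\|Dg\|_\infty+2$.

\begin{assum}\label{a-smooth}
(i) $g\in C_b^\infty$.

(ii) For each $\theta$ and $\la\in\Sp$, the function $y\mapsto\la\cdot y$ has a unique maximizer $G(\theta,\la)$ on $\HH(\theta)$. For each $R$, the function $G$ is $C_b^\infty$ on $\{|z|\le R\}$.

(iii) There is $c_0>0$ such that $|G(\theta,\la)-G(\theta,\la')|\ge c_0|\la-\la'|$ whenever $|z|\le R_0$.
\end{assum}

Balls and spheres with a smooth center and a smooth radius bounded away from zero are examples. The set $\HH(\theta)$ itself need not be convex, and $\HH$ need not be globally Lipschitz in $z$. For $|z|\le R_0$, $y\in\HH(\theta)$ and $\la,\la'\in\Sp$ we have, omitting $\theta$,
\begin{equation}\label{convex}
\la\cdot\big(G(\la)-G(\la')\big)\le C|\la-\la'|^2,\qquad |G(\la)-y|^2\le C\,\la\cdot\big(G(\la)-y\big).
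\end{equation}
Indeed, the left side of the first inequality is at most $(\la-\la')\cdot(G(\la)-G(\la'))$. For the second, extend $G$ to be homogeneous of degree $0$. For $|v|\le1/2$,
\[
(\la+v)\cdot(y-G(\la))\le(\la+v)\cdot\big(G(\la+v)-G(\la)\big)\le v\cdot\big(G(\la+v)-G(\la)\big)\le C|v|^2,
\]
and it suffices to take for $v$ a small fixed multiple of $y-G(\la)$.

We next describe the motion of the weights. For $1\le k\le d$, define functions of $(\theta,\la)$ by
\[
Q_k:=(\pa_{z_k}G)^\top,\quad \beta_k:=\la\cdot Q_k\la,\quad \nu_k:=Q_k\la-\beta_k\la,\quad \nu_0:=-\sum_{k=1}^d\Big(\beta_k\nu_k+\frac12|\nu_k|^2\la\Big).
\]
Given a smooth $\zeta:[0,T]\times\R^d\times\Sp\to\R^{N\times d}$, let $\mu,\sigma_1,\dots,\sigma_d$ be $\nu_0,\nu_1,\dots,\nu_d$ evaluated at $z=\zeta(t,x,\la)$, and put
\[
V_k:=\pa_{x_k}+\sigma_k\cdot\pa_\la,\qquad \sigma_0:=\mu-\frac12\sum_{k=1}^dV_k\sigma_k,\qquad V_0:=\pa_t+\sigma_0\cdot\pa_\la .
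\]
One checks that $\la\cdot\sigma_j=0$ for $0\le j\le d$. So the $V_j$ are vector fields on $[0,T]\times\R^d\times\Sp$.

From now on $T_0\in(0,1]$ is a small constant. It depends only on $d$, $N$, $C_0$, the $C^3$ norm of $g$, and the $C^4$ norm of $G$ on $\{|z|\le R_0\}$. The proof of the next result is also in the Appendix.

\begin{prop}\label{p-field}
Let Assumptions \ref{a-QZ} and \ref{a-smooth} hold and let $T\le T_0$. There exist $C_b^\infty$ functions $U,\zeta$ on $[0,T]\times\R^d\times\Sp$, with $|\zeta|\le R_0-1$, such that
\begin{equation}\label{PDE}
V_0U+\frac12\sum_{k=1}^dV_k^2U+G(t,x,\zeta,\la)=0,\qquad \zeta_k=V_kU,\qquad U(T,x,\la)=g(x).
\end{equation}
\end{prop}

We fix such a pair. Given $\la_0\in\Sp$, the \emph{weight process} is the $\Sp$-valued solution of
\begin{equation}\label{weight}
d\la_t=\mu(t,X_t,\la_t)dt+\sum_{k=1}^d\sigma_k(t,X_t,\la_t)dB^k_t .
\end{equation}
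By It\^o's formula, $Y_t:=U(t,X_t,\la_t)$ and $Z_t:=\zeta(t,X_t,\la_t)$ satisfy
\begin{equation}\label{YZ}
Y_t=g(X_T)+\int_t^TG(s,X_s,Z_s,\la_s)ds-\int_t^TZ_sdB_s .
\end{equation}
In particular $Y_0\in\V$. With all coefficients evaluated at $(t,X_t,Z_t,\la_t)$, define $\rho$ by $\rho_0=1$ and the first equation below. Then $\Lambda:=\rho\la$ satisfies the second:
\begin{equation}\label{Lambda}
d\rho_t=\rho_t\sum_{k=1}^d\Big(\beta_kdB^k_t+\frac12|\nu_k|^2dt\Big),\qquad d\Lambda_t=\sum_{k=1}^dQ_k\Lambda_t\,dB^k_t .
\end{equation}
Both $\sup_t\rho_t$ and $\sup_t\rho_t^{-1}$ have moments of all orders.

Finally, the Lie brackets are $[V_j,V_k]=\kappa_{jk}\cdot\pa_\la$, where $\kappa_{jk}:=V_j\sigma_k-V_k\sigma_j\in\la^\perp$. Put
\begin{equation}\label{ranks}
\begin{gathered}
K_2:={\rm span}\{\kappa_{jk}:1\le j,k\le d\},\qquad K_3:={\rm span}\{\kappa_{jk}:0\le j,k\le d\},\\
n_r:=\operatorname*{ess\,sup}_{dt\times d\PP}\ \dim K_r(t,X_t,\la_t),\qquad r=2,3 .
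\end{gathered}
\end{equation}
These integers depend on $\la_0$. They satisfy $0\le n_2\le n_3\le n$, and $n_2=0$ when $d=1$.

\section{The case with $N$ players}\label{s-N}

Throughout this section Assumptions \ref{a-QZ} and \ref{a-smooth} hold, $T\le T_0$, and $\la_0\in\Sp$ is fixed. Constants $c,C>0$ never depend on $m$. Write $\E_\rho[\xi]:=\E\int_0^T\rho_t\xi_tdt$, and define the tracking error
\[
\cT_m:=\inf\big\{\E_\rho[|\hat\la-\la|^2]:\ \hat\la\mbox{ is $\Sp$-valued and has $m$ states}\big\}.
\]
We first state four propositions, which are proved in \S\ref{s-red}--\S\ref{s-flat}. The first reduces the game to the tracking problem.

\begin{prop}\label{p-red}
For every $m\ge1$ we have $\V^m\neq\emptyset$ and $c\,\cT_m\le L_m(\la_0)\le C\,\cT_m$.
\end{prop}

The other three concern only the SDE \eqref{weight}.

\begin{prop}\label{p-upper}
Let $r=2$, or let $r=3$ and $n_2=0$. For every small $\delta>0$ there is an $\Sp$-valued process $\hat\la$, with at most $C\delta^{-rn}$ states, such that $\E\int_0^T|\hat\la_t-\la_t|^4dt\le C\delta^{4(r-1)}$. The constant $C$ does not depend on $\delta$.
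\end{prop}

\begin{prop}\label{p-lower}
Let $r\in\{2,3\}$ and $t_1\in(0,T)$, and assume that $\dim K_r(t_1,X_{t_1},\la_{t_1})=n$ with positive probability. There is $c>0$ such that, for every $m$, every $m$-state memory $I$, and every $\Sp$-valued Borel function $F$,
\[
\E\big|F(X_{t_1},I_{t_1})-\la_{t_1}\big|\ge c\,m^{-\frac{r-1}{rn}} .
\]
\end{prop}

\begin{prop}\label{p-flat}
If $n_3=0$, then $\cT_1=0$. If $\cT_m=0$ for some $m$, then $n_3=0$.
\end{prop}

Together they give our result for $N$ players.

\begin{thm}\label{t-N}
Let Assumptions \ref{a-QZ} and \ref{a-smooth} hold, and let $T\le T_0$ and $\la_0\in\Sp$. There are $c,C>0$ such that the following holds for all $m\ge1$.

(i) $L_m(\la_0)\le Cm^{-\frac1{N-1}}$. If $n_2=0$, then $L_m(\la_0)\le Cm^{-\frac4{3(N-1)}}$.

(ii) If $n_2=N-1$, then $L_m(\la_0)\ge c\,m^{-\frac1{N-1}}$. If $n_3=N-1$, then $L_m(\la_0)\ge c\,m^{-\frac4{3(N-1)}}$.

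(iii) If $n_3=0$, then $L_1(\la_0)=0$. If $n_3>0$, then $L_m(\la_0)>0$.
\end{thm}

\begin{proof}
By Proposition \ref{p-red} we may replace $L_m(\la_0)$ by $\cT_m$. For large $m$, part (i) follows from Proposition \ref{p-upper} with $\delta$ of order $m^{-1/(rn)}$ and the Cauchy-Schwarz inequality. The remaining $m$ are covered by increasing $C$.

For (ii), the Cauchy-Schwarz inequality and $\sup_t\E\rho_t^{-1}<\infty$ give
\begin{equation}\label{L1}
\E_\rho[|\hat\la-\la|^2]\ge c\int_0^T\big(\E|\hat\la_t-\la_t|\big)^2dt .
\end{equation}
If $n_r=n$, then Proposition \ref{p-lower} applies to a set of times $t_1$ of positive measure. Hence it holds with one constant on a set of positive outer measure. So $\cT_m\ge c\,m^{-2(r-1)/(rn)}$. Part (iii) is Proposition \ref{p-flat}.
\end{proof}

The general bound in (i) is attained for every $N$. In all our examples a player chooses a unit vector through its polar angles, so that the action sets are closed boxes.

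\begin{eg}[A public good game]\label{e-public}
Let $d=N$ and $g=0$. Player $i$ chooses an effort $a_i\in[-1,1]$ and a proposal $v_i\in\Sp$ for the vector of side benefits. With indices taken modulo $N$, let
\[
b:=(a_1,\dots,a_N),\qquad f_i:=\sum_{j\ne i}a_j-\mathsf c(a_i)+v_{i+1}^i-|v_i-v_{i+1}|^2,
\]
where $\mathsf c(a):=\frac12[(1+a)\log(1+a)+(1-a)\log(1-a)]$. Then, for $T\le T_0$ and every $\la_0\in\Sp$, we have $L_m(\la_0)\asymp m^{-1/(N-1)}$.
\end{eg}

\begin{proof}
The equilibria of the static game are given by $a_i=\tanh z^i_i$ and $v_1=\cdots=v_N$. Hence
\[
\HH(z)=H(z)+\Sp,\qquad H_i(z)=\log\cosh z^i_i+\sum_{j\neq i}(1+z^i_j)\tanh z^j_j .
\]
Both assumptions hold, with $G=H(z)+\la$. We show that $n_2=n$.

At $t=T$ we have $\zeta=0$. There $Q_k\la=\ell_k\mathbf e_k$, where $\ell_k(\la):=\sum_{i\ne k}\la^i$ and $(\mathbf e_k)$ is the standard basis. The brackets of these linear vector fields are $\ell_j\mathbf e_k-\ell_k\mathbf e_j$. Since $\ell\ne0$, they span $\ell^\perp$. The radial projection onto $\Sp$ maps the linear fields to $\sigma_k(T,\cdot)$ and preserves brackets. So $\dim K_2(T,x,\la)=n$ whenever $\psi(\la):=\ell(\la)\cdot\la\neq0$.

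By \eqref{Lambda}, $\psi(\Lambda_t)$ is an It\^o process with $L^2$-continuous coefficients, and its $k$-th diffusion coefficient at time $T$ is $2\ell_k(\Lambda_T)^2$. Thus, as $t\uparrow T$,
\[
\frac1{T-t}\,\E\big[{\rm Var}(\psi(\Lambda_T)|\cF_t)\big]\to4\sum_k\E\big[\ell_k(\Lambda_T)^4\big]>0 .
\]
So $\psi(\la_T)\ne0$ with positive probability. On this event, by continuity, $K_2(t,X_t,\la_t)$ has dimension $n$ for all $t$ close to $T$.
\end{proof}

\subsection{Proof of Proposition \ref{p-red}}\label{s-red}

{\bf Step 1.} Let $\eta$ satisfy $|\eta^i|\le C_0(1+|Z^{\eta,i}|)$ for all $i$. By Girsanov's theorem, applied to each component, $|Y^\eta|\le C$, and then $\E\int_0^T|Z^\eta_t|^2dt\le C$. Let $y_t\in\HH(t,X_t,Z^\eta_t)$ be progressively measurable. We omit $(t,X_t)$ from the notation and put
\[
\Delta Y:=Y^\eta-Y,\quad \Delta Z:=Z^\eta-Z,\quad q:=\la\cdot\big(G(Z^\eta,\la)-y\big)\ge0,\quad \mathsf d:=\E_\rho[|\eta-y|].
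\]
In this step the constants depend only on the quantities listed for $T_0$. We have
\begin{equation}\label{pointwise}
|y-G(Z,\la)|\le C(\sqrt q+|\Delta Z|),\qquad \Big|G(Z^\eta,\la)-G(Z,\la)-\sum_kQ_k^\top\Delta Z_k\Big|\le C|\Delta Z|^2 .
\end{equation}
Indeed, where $|\Delta Z|\le1$ we have $|Z^\eta|\le R_0$, and we use \eqref{convex} and Taylor's formula. Where $|\Delta Z|>1$ we use \eqref{growth}.

Apply It\^o's formula to $\rho|\Delta Y|^2$. The first inequality in \eqref{pointwise}, the bound on $\Delta Y$, and Young's inequality give
\[
\E\big[\rho_t|\Delta Y_t|^2\big]+\frac12\E\int_t^T\rho|\Delta Z|^2ds\le\E\int_t^T\rho\Big(\frac CT|\Delta Y|^2+Tq+C|\eta-y|\Big)ds .
\]
By Gronwall's lemma,
\begin{equation}\label{Zest}
\E_\rho[|\Delta Z|^2]\le CT\,\E_\rho[q]+C\mathsf d .
\end{equation}
Next apply It\^o's formula to $\Lambda\cdot\Delta Y$. By \eqref{Lambda},
\[
\la_0\cdot\Delta Y_0=\E_\rho\Big[\la\cdot\Big(\eta-G(Z,\la)-\sum_kQ_k^\top\Delta Z_k\Big)\Big].
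\]
By \eqref{pointwise} the integrand is $\la\cdot(\eta-y)-q+O(|\Delta Z|^2)$. So \eqref{Zest} yields, for $T_0$ small enough,
\begin{equation}\label{twosided}
\frac12\E_\rho[q]-C\mathsf d\le\la_0\cdot(Y_0-Y^\eta_0)\le\frac32\E_\rho[q]+C\mathsf d .
\end{equation}

\medskip\noindent
{\bf Step 2.} We prove the lower bound. Let $\alpha\in\cE_\e$ and $\eta:=h(Z^\alpha,\alpha)$, so that $Z^\eta=Z^\alpha$ and $Y_0^\eta=J(\alpha)$. Let $y_t$ be a nearest point to $\eta_t$ in $\HH(t,X_t,Z^\eta_t)$, chosen as a Borel function of $(t,X_t,Z^\eta_t,\eta_t)$. By Proposition \ref{p-QZ} (iv) and H\"older's inequality, $\mathsf d\to0$ as $\e\to0$. Since $Y_0\in\V$, \eqref{twosided} shows that
\begin{equation}\label{max}
\max_{v\in\V}\la_0\cdot v=\la_0\cdot Y_0 .
\end{equation}

Now assume that $\alpha$ is $I$-driven for an $m$-state memory $I$. By Lemma \ref{l-memory} (ii), so are $Z^\eta$, $\eta$ and $y$. Let $\hat\la_t$ be a Borel choice of a minimizer of $|G(t,X_t,Z^\eta_t,\cdot)-y_t|$ on $\Sp$. It is also $I$-driven. Where $|\Delta Z|\le1$, Assumption \ref{a-smooth} (iii) and \eqref{convex} give
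\[
c_0|\hat\la-\la|\le|G(Z^\eta,\hat\la)-G(Z^\eta,\la)|\le2|G(Z^\eta,\la)-y|\le C\sqrt q .
\]
Hence $|\hat\la-\la|^2\le C(q+|\Delta Z|^2)$ everywhere. By \eqref{Zest} and \eqref{twosided}, $\cT_m\le C\la_0\cdot(Y_0-J(\alpha))+C'\mathsf d$. Sending $\e\to0$, we get $\cT_m\le C\la_0\cdot(Y_0-v)$ for all $v\in\V^m$.

\medskip\noindent
{\bf Step 3.} We prove the upper bound. Let $\hat\la$ be $\Sp$-valued and $I$-driven, for an $m$-state memory $I$. For $R\ge1$, let $\pi_R$ be the radial projection onto $\{|z|\le R\}$. Solve the BSDE with the Lipschitz driver $G(t,X_t,\pi_R(\cdot),\hat\la_t)$, and let $\eta$ be this driver along the solution. Put $y:=G(Z^\eta,\hat\la)$. All these processes are $I$-driven. By \eqref{growth}, Step 1 applies, and
\[
\E\int_0^T|\eta_t-y_t|^{3/2}dt\le C\,\E\int_0^T|Z^\eta_t|^{3/2}\mathbf 1_{\{|Z^\eta_t|>R\}}dt\le CR^{-1/2}.
\]
So $\mathsf d\le CR^{-1/3}$. By \eqref{convex} and \eqref{growth}, $q\le C(|\hat\la-\la|^2+|\Delta Z|^2)$. For $T_0$ small enough, \eqref{Zest} and \eqref{twosided} then give
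\begin{equation}\label{upper1}
\la_0\cdot(Y_0-Y_0^\eta)\le C\,\E_\rho[|\hat\la-\la|^2]+CR^{-1/3}.
\end{equation}

Fix a dense sequence in $A$. Let $\alpha_t$ be its first element $a$ such that
\[
a\in\cE_{1/R}(t,X_t,Z^\eta_t)\qquad\mbox{and}\qquad|h(t,X_t,Z^\eta_t,a)-y_t|\le1/R .
\]
It exists because $y_t\in\HH(t,X_t,Z^\eta_t)$ and $h,\bar h$ are continuous in $a$. The control $\alpha$ is $I$-driven. Both $h_i(Z^\eta,\alpha)$ and $\bar h_i(Z^\eta,\alpha)$ are within $|\eta-y|+2/R$ of $\eta^i$. The scalar BSDEs of Proposition \ref{p-QZ} (ii) are Lipschitz in $z^i$. So, by linearization and H\"older's inequality, both of their initial values are within $CR^{-1/3}$ of $Y_0^{\eta,i}$. That is, $\alpha\in\cE_{CR^{-1/3}}$ and $|J(\alpha)-Y^\eta_0|\le CR^{-1/3}$.

The vectors $Y_0^\eta$ are bounded, and we have just shown that their limit points as $R\to\infty$ lie in $\V^m$. Thus $\V^m\ne\emptyset$, and \eqref{max} and \eqref{upper1} give $L_m(\la_0)\le C\cT_m$. \qed

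\subsection{Proof of Proposition \ref{p-upper}}\label{s-upper}

We first build a memory which uses independent uniform random variables $\upsilon_1,\upsilon_2,\dots$, independent of $B$. They are removed in Step 4. It is convenient to extend $B$ to $[0,\infty)$.

\medskip\noindent
{\bf Step 1.} We define a moving base point. Let $\hat X^k_0:=0$. The process $\hat X^k$ stays constant until $|X^k-\hat X^k|$ reaches $\delta$, and at that time it jumps to $X^k$. Put
\[
p_t:=(t,X_t),\qquad o_t:=\big(\delta^2\lfloor t/\delta^2\rfloor,\hat X_t\big),\qquad w_t:=X_t-\hat X_t .
\]
We have $\hat X^k_t\in\delta\mathbb Z$ and $|w^k_t|<\delta$. So $\hat X_t$ is determined by $X_t$ and the $d$ parities $\hat X_t/\delta$ mod $2$.

Let $\tau_1<\tau_2<\cdots$ be the jump times of $o$, and let $\mathcal N$ be their number in $[0,T]$. By It\^o's formula, the number of jumps of $\hat X^k$ in $[0,T]$ is $\delta^{-2}\big(T+2\int_0^Tw^kdB^k-|w^k_T|^2\big)$. Hence $\|\mathcal N\|_{L^4}\le C\delta^{-2}$.

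Index the coordinates of $[0,T]\times\R^d$ by $0,\dots,d$. For two points $o,p$ with $|p-o|\le1$, and for $\xi\in\Sp$, let $\Psi(o,p,\xi)$ be the value at $s=1$ of the solution of
\[
\dot\psi_s=\sum_{j=0}^d\sigma_j\big(o+s(p-o),\psi_s\big)(p-o)^j,\qquad\psi_0=\xi .
\]
The function $\Psi$ is $C_b^\infty$, and $\Psi(o,p,\cdot)$ is a diffeomorphism of $\Sp$ with inverse $\Psi(p,o,\cdot)$. With coefficients evaluated at $(o,\xi)$,
\begin{equation}\label{Taylor}
\Psi(o,p,\xi)=\xi+\sum_{j=0}^d\sigma_j\,(p-o)^j+\frac12\sum_{j,k=0}^d(V_j\sigma_k)\,(p-o)^j(p-o)^k+O(|p-o|^3).
\end{equation}

\medskip\noindent
{\bf Step 2.} We define the memory. Let $\Sigma\subset\Sp$ be a $\delta^r$-dense set which contains $\la_0$ and has at most $C\delta^{-rn}$ points. Put
\[
\hat\la_t:=\Psi(o_t,p_t,\xi_t),
\]
where $\xi$ takes values in $\Sigma$, starts at $\la_0$, and changes only at the times $\tau_l$.

To specify these changes, consider a finite $\e$-dense subset of $\Sp$, with $\e\le1/4$, and a point $v\in\Sp$. For each unit vector $u\perp v$, the set contains a point within $\e$ of $\sqrt{1-4\e^2}\,v+2\e u$. This point is within $4\e$ of $v$ and has a positive inner product with $u$. By separation, some probability on the points $v'$ of the set with $|v'-v|\le4\e$ has its barycenter on the line $\R v$. Since $1-v\cdot v'=|v'-v|^2/2$, this barycenter is within $8\e^2$ of $v$. Taking the probability vector of least norm makes the choice Borel.

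At time $\tau_l$, apply this to $v=\hat\la_{\tau_l-}$ and the $C\delta^r$-dense set $\Psi(o_{\tau_l},p_{\tau_l},\Sigma)$. Draw $\xi_{\tau_l}$ accordingly, by dividing $[0,1)$ into intervals and using $\upsilon_l$. The jump of $\hat\la$ is at most $C\delta^r$. Its conditional mean, given $B$ and $\upsilon_1,\dots,\upsilon_{l-1}$, is at most $C\delta^{2r}$. Let $\mathcal S_t$ be the sum of the jumps up to time $t$. Burkholder's inequality, applied conditionally on $B$, gives
\begin{equation}\label{jumps}
\|\mathcal S_t\|_{L^4}\le C\delta^r\|\mathcal N\|_{L^2}^{1/2}+C\delta^{2r}\|\mathcal N\|_{L^4}\le C\delta^{r-1}.
\end{equation}

\medskip\noindent
{\bf Step 3.} We estimate the error. Between jumps,
\[
d\hat\la_t=\Big(\pa_{p^0}\Psi+\frac12\sum_{k=1}^d\pa^2_{p^k}\Psi\Big)dt+\sum_{k=1}^d\pa_{p^k}\Psi\,dB^k_t .
\]
Since $\xi=\Psi(p,o,\hat\la)$, the coefficients are smooth functions of $(o,p,\hat\la)$. By \eqref{Taylor}, the drift equals $\mu(p,\hat\la)$ when $o=p$. Using \eqref{Taylor} again, and $|p^0-o^0|\le\delta^2$, we obtain
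\begin{align*}
\pa_{p^0}\Psi+\frac12\sum_{k=1}^d\pa^2_{p^k}\Psi&=\mu(p,\hat\la)+\sum_{j=1}^d\gamma_j(p,\hat\la)w^j+O(\delta^2),\\
\pa_{p^k}\Psi&=\sigma_k(p,\hat\la)+\frac12\sum_{j=1}^d\kappa_{kj}(p,\hat\la)w^j+O(\delta^2),
\end{align*}
where the $\gamma_j\in C_b^\infty$ do not depend on $\delta$. When $r=3$ we have $\kappa_{kj}(p_t,\la_t)=0$ for $j,k\ge1$. So in both cases $\Delta\la:=\hat\la-\la$ satisfies
\begin{equation}\label{error}
\Delta\la_t=\int_0^tO(|\Delta\la_s|+\delta^2)ds+\int_0^tO(|\Delta\la_s|+\delta^{r-1})dB_s+\sum_{j=1}^d\int_0^t\gamma_j(p_s,\la_s)w^j_sds+\mathcal S_t .
\end{equation}

The third term is smaller than its obvious bound $C\delta$. Let $\chi(w):=(w^3-\delta^2w)/3$. It vanishes at $0$ and $\pm\delta$, so $\chi(w^j_t)$ is continuous, and
\[
w^j_sds=d\chi(w^j_s)-\chi'(w^j_s)dB^j_s,\qquad|\chi(w^j_s)|\le\delta^3,\qquad|\chi'(w^j_s)|\le\delta^2 .
\]
The process $\gamma_j(p_s,\la_s)$ is a bounded It\^o process with bounded coefficients. Integration by parts therefore shows that the third term in \eqref{error} is $O(\delta^2)$ in $L^4$. By \eqref{jumps}, the Burkholder-Davis-Gundy inequality and Gronwall's lemma,
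\[
\sup_{t\le T}\E|\Delta\la_t|^4\le C\delta^{4(r-1)} .
\]

\medskip\noindent
{\bf Step 4.} We remove the randomization. Replace $\upsilon_l$ by the fractional part $\upsilon_l^M$ of $MS_l$, where $S_l:=\tau_l+X^1_{\tau_l}$ and $M$ is large. Each update then depends only on the time, the current state and the previous value of
\[
I_t:=\big(\xi_t,\ \hat X_t/\delta\ {\rm mod}\ 2\big).
\]
So $I$ is a memory with $2^d|\Sigma|$ states, and $\hat\la$ is $I$-driven.

Given $\cF_{\tau_{l-1}}$, with $\tau_0:=0$, the law of $S_l$ is absolutely continuous. Indeed, $\tau_l=\tau'\wedge\tau''$, where $\tau'$ is the next jump time of $\hat X^1$ and $\tau''$ is that of the other coordinates of $o$. The time $\tau'$ has a density and $X^1_{\tau'}\in\delta\mathbb Z$. The time $\tau''>\tau_{l-1}$ is conditionally independent of $X^1$. So both $\tau'+X^1_{\tau'}$ and $\tau''+X^1_{\tau''}$ have conditional densities.

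It follows that $S=(S_1,\dots,S_l)$ has a density for each $l$. By the Riemann-Lebesgue lemma, $\E[\Xi e^{2\pi iMk\cdot S}]\to0$ as $M\to\infty$, for each integrable functional $\Xi$ of $B$ and each $k\in\mathbb Z^l\setminus\{0\}$. That is, $(\upsilon^M_l)_l$ converges stably to $(\upsilon_l)_l$. Now $\int_0^T|\Delta\la_t|^4dt$ is a bounded measurable function of $B$ and $(\upsilon_l)_l$. For fixed $B$ it depends on finitely many $\upsilon_l$ and is constant on each of finitely many boxes, so it is continuous almost everywhere. Hence its expectation converges as $M\to\infty$, and a large $M$ completes the proof. \qed

\subsection{Proof of Proposition \ref{p-lower}}\label{s-lower}

We use the following theorem of \cite{KS,Ku}, in the form given in \cite[Theorem 6]{CLL}. Let $W_0,\dots,W_l$ be $C_b^\infty$ vector fields on a Euclidean space, and let $P_s$ be the diffusion semigroup of $W_0+\frac12\sum_{j\ge1}W_j^2$. By a \emph{bracket} we mean one of $W_1,\dots,W_l$, or an iterated Lie bracket of two or more of $W_0,\dots,W_l$. Its \emph{degree} is the number of its factors, with $W_0$ counted twice.

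\begin{thm}[Kusuoka-Stroock, Kusuoka]\label{t-KS}
Assume that, for some $r$, every bracket is a combination with $C_b^\infty$ coefficients of brackets of degree at most $r$. Then for any $j\ge0$ brackets $\tilde W_1,\dots,\tilde W_j$ of total degree $k$, there is $C$ such that
\[
\|\tilde W_1\cdots\tilde W_jP_s\phi\|_{L^p}\le Cs^{-k/2}\|\phi\|_{L^p},\qquad\phi\in C_0^\infty,\quad0<s\le1,\quad1\le p\le\infty .
\]
\end{thm}

The plan is as follows. An accurate estimate of $\la_{t_1}$ yields a continuous martingale which stays on $m$ graphs over $(t,x)$ and almost solves a hypoelliptic SDE. We show that such a process cannot spend much time near $m$ graphs.

\medskip\noindent
{\bf Step 1.} We choose coordinates. Take $(x_*,\la_*)$ in the support of the law of $(X_{t_1},\la_{t_1})$ such that $\dim K_r(t_1,x_*,\la_*)=n$. Let $\Pi$ be the orthogonal projection onto $\la_*^\perp\cong\R^n$. For $t\le t_1$, let $\pi(t,x,\la)$ be the expectation of $\Pi\la_{t_1}$ when $(X,\la)$ starts from $(x,\la)$ at time $t$. This function is smooth, and we extend it smoothly beyond $t_1$.

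Since $\pi(t_1,x,\la)=\Pi\la$, the map $\Phi(t,x,\la):=(t,x,\pi(t,x,\la))$ restricts to a diffeomorphism near $(t_1,x_*,\la_*)$. From now on $\Phi$ denotes this restriction, and $(t,x,\pi)$ are the new coordinates. The images of the $V_j$ have the form
\[
W_0=\pa_t+s_0\cdot\pa_\pi,\qquad W_k=\pa_{x_k}+s_k\cdot\pa_\pi,\quad1\le k\le d .
\]
Let $O_j\subset\R^{1+d+n}$ be the open ball with center $(t_1,x_*,0)$ and radius $j\iota$. Fix $\iota<1/10$ so small that $O_5$ lies in the image of $\Phi$ and $\dim K_r=n$ on $\Phi^{-1}(O_5)$. Extend the $s_j$ from $O_4$ to compactly supported smooth functions. Add the fields $W_{d+l}:=\chi\,\pa_{\pi_l}$, $1\le l\le n$, where $\chi$ is smooth, vanishes on $O_3$, and equals $1$ outside $O_4$.

By a partition of unity, each $\pa_{\pi_l}$ is a $C_b^\infty$ combination of brackets of degree at most $r$. Every bracket with two or more factors is a $C_b^\infty$ combination of the $\pa_{\pi_l}$. So Theorem \ref{t-KS} applies to $\cL:=W_0+\frac12\sum_{j\ge1}W_j^2$. By the Leibniz rule, we may treat $\pa_{\pi_l}$ in its conclusion as a bracket of degree $r$. Moreover, $\pi$ solves the backward Kolmogorov equation, and therefore
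\begin{equation}\label{Lform}
\cL u=\pa_tu+\frac12\sum_{k=1}^dD^2_{x,\pi}u\big[(\mathbf e_k,s_k),(\mathbf e_k,s_k)\big]\qquad\mbox{on }O_3\cap\{t<t_1\}.
\end{equation}
Finally, by the choice of $(x_*,\la_*)$ and path continuity, there is $t_0\in(0,t_1)$ such that
\[
c_*:=\PP\big((t,X_t,\la_t)\in\Phi^{-1}(O_1)\mbox{ for all }t\in[t_0,t_1]\big)>0 .
\]
None of these choices depends on $m$, $I$ or $F$.

\medskip\noindent
{\bf Step 2.} We estimate potentials. Let $\delta,\vartheta\in(0,1]$, and let $\phi\in C_0^\infty(O_5)$ satisfy
\begin{equation}\label{phi}
0\le\phi\le1,\qquad|D_\pi^j\phi|\le C\delta^{-jr}\ \ (j=1,2),\qquad\sup_t\int\phi(t,x,\pi)\,dx\,d\pi\le C\vartheta .
\end{equation}
Put $u:=\int_0^1P_s\phi\,ds$. The time coordinate moves at unit speed and $10\iota<1$. So $P_1\phi=0$ on $O_5$, and $\cL u=-\phi$ there. We claim that
\begin{equation}\label{potential}
0\le u\le\varpi(\vartheta),\qquad|W_kD_\pi u|\le C\delta^{1-r}\ \ (1\le k\le d),\qquad|D^2_\pi u|\le C\delta^{2-2r},
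\end{equation}
where $\varpi(\vartheta)\to0$ as $\vartheta\to0$. Neither $C$ nor the function $\varpi$ depends on $\phi,\delta,\vartheta$.

The $(t,x)$ components of the diffusion do not depend on the initial value of $\pi$. So differentiating its flow gives $|D^j_\pi P_s\phi|\le C\delta^{-jr}$. Together with Theorem \ref{t-KS}, this yields
\[
|D_\pi^jP_s\phi|\le C(\delta\vee\sqrt s)^{-jr}\ \ (j=1,2),\qquad|W_k^4D_\pi P_s\phi|\le Cs^{-2-r/2}.
\]
Apply the Landau-Kolmogorov inequality $\|v'\|_\infty\le C\|v\|_\infty^{3/4}\|v''''\|_\infty^{1/4}$ along the integral curves of $W_k$. It gives
\[
|W_kD_\pi P_s\phi|\le C(\delta\vee\sqrt s)^{-3r/4}s^{-1/2-r/8}.
\]
Since $r\in\{2,3\}$, integration in $s$ gives the last two bounds in \eqref{potential}.

For the first bound, note that $P_s(\psi(t)\phi)=\psi(t+s)P_s\phi$ for smooth $\psi$. So the case $p=1$, $j=0$ of Theorem \ref{t-KS} implies $\int P_s\phi(t,x,\pi)\,dx\,d\pi\le C\vartheta$ for every $t$. Also $|D_{x,\pi}P_s\phi|\le Cs^{-r/2}$, because $\pa_{x_k}=W_k-s_k\cdot\pa_\pi$. A nonnegative $K$-Lipschitz function on $\R^{d+n}$ with integral at most $v$ is bounded by $C(vK^{d+n})^{1/(d+n+1)}$. Hence
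\[
u\le\int_0^1\min\Big\{1,\ C\big(\vartheta s^{-r(d+n)/2}\big)^{1/(d+n+1)}\Big\}ds=:\varpi(\vartheta),
\]
and $\varpi(\vartheta)\to0$ by dominated convergence.

\medskip\noindent
{\bf Step 3.} Let $\vartheta\in(0,\iota^n]$ be a constant to be fixed below. Define $\delta$ and $\e$ by
\[
m\,\delta^{rn}=\vartheta,\qquad\e:=\vartheta\,\delta^{r-1}.
\]
Then $\delta^r\le\iota$ and $\e\le\iota$. Suppose that
\begin{equation}\label{contra}
\E\big|F(X_{t_1},I_{t_1})-\la_{t_1}\big|\le c_*\e/4 .
\end{equation}
On $[0,t_1]$, consider the continuous martingales
\[
M_t:=\pi(t,X_t,\la_t),\qquad\hat M_t:=\E\big[\Pi F(X_{t_1},I_{t_1})\big|\cF_t\big],\qquad\Delta M:=\hat M-M .
\]
By Doob's inequality, $|\Delta M|$ reaches $\e$ with probability at most $c_*/4$. Stopped at that time, $\Delta M$ is bounded by $\e$ and has $L^1$ norm at most $c_*\e/4$. So the stopped martingale has expected quadratic variation at most $c_*\e^2/4$. Therefore
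\[
\PP\Big(\sup_{t\le t_1}|\Delta M_t|\ge\e\ \mbox{ or }\ \langle\Delta M\rangle_{t_1}\ge\e^2\Big)\le c_*/2 .
\]
Let $\tau$ be the first time in $[t_0,t_1]$ at which $(t,X_t,\la_t)\notin\Phi^{-1}(O_1)$, or $|\Delta M_t|\ge\e$, or $\langle\Delta M\rangle_t\ge\e^2$. Put $\tau:=t_1$ if there is no such time. Then
\begin{equation}\label{long}
\E[\tau-t_0]\ge c_*(t_1-t_0)/2 .
\end{equation}

On $[t_0,\tau)$ we have $\hat\xi_t:=(t,X_t,\hat M_t)\in O_2$ and $dM_t=\sum_ks_k(t,X_t,M_t)dB^k_t$. Hence
\[
d\hat M_t=\sum_{k=1}^d\big(s_k(\hat\xi_t)+\mathsf e^k_t\big)dB^k_t,\qquad\mbox{with}\qquad\int_{t_0}^\tau\sum_{k=1}^d|\mathsf e^k_t|^2dt\le C\e^2 .
\]
Let $\phi$ and $u$ be as in Step 2. By \eqref{Lform} and It\^o's formula, the drift of $u(\hat\xi_t)$ on $[t_0,\tau)$ is
\[
-\phi+\sum_{k=1}^d\Big(\mathsf e^k\cdot W_kD_\pi u+\frac12D_\pi^2u[\mathsf e^k,\mathsf e^k]\Big).
\]
So \eqref{potential} gives
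\begin{equation}\label{short}
\E\int_{t_0}^\tau\phi(\hat\xi_t)dt\le\varpi(\vartheta)+C\e\delta^{1-r}+C\e^2\delta^{2-2r}\le\varpi(\vartheta)+C\vartheta .
\end{equation}

\medskip\noindent
{\bf Step 4.} We now use the memory. By Lemma \ref{l-memory} (i), $\hat M_t=\hat F(t,X_t,I_t)$ a.e.\ for a Borel function $\hat F$. Consider the set
\[
\big\{(t,x,\pi)\in O_3:\ 0\le t\le t_1,\ \ \min_i|\pi-\hat F(t,x,i)|\le\delta^r\big\}.
\]
Each of its time slices has measure at most $Cm\delta^{rn}=C\vartheta$. Let $\phi_0$ be the convolution in $\pi$ of its indicator with a standard mollifier of radius $\delta^r$. Then $\phi_0$ satisfies \eqref{phi}, it vanishes outside $O_4$, and $\phi_0(\hat\xi_t)=1$ a.e.\ on $[t_0,\tau)$.

Mollifying $\phi_0$ in $(t,x)$ gives functions in $C_0^\infty(O_5)$ which still satisfy \eqref{phi}. They are uniformly Lipschitz in $\pi$, so for a.e.\ $(t,x)$ they converge to $\phi_0(t,x,\pi)$ for all $\pi$. Since $X_t$ has a density, \eqref{short} passes to the limit, and
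\[
\E[\tau-t_0]\le\varpi(\vartheta)+C\vartheta .
\]
Fix $\vartheta$ so small that this contradicts \eqref{long}. The choice does not depend on $m$, $I$ or $F$. Then \eqref{contra} is false. Since $\e=\vartheta(\vartheta/m)^{(r-1)/(rn)}$, the proposition follows. \qed

\subsection{Proof of Proposition \ref{p-flat}}\label{s-flat}

Fix $t\in(0,T]$. The process $\xi_s:=(s,X_s,\la_s)$ solves $d\xi=V_0(\xi)ds+\sum_kV_k(\xi)\circ dB^k$. Extend the fields smoothly to the ambient Euclidean space. Let $\mathcal J$ be the Jacobian of the flow, and let ${\rm D}$ be the Malliavin derivative. We recall from \cite[\S2.3]{Nu} that, for $s\le t$,
\begin{gather*}
{\rm D}^k_s\xi_t=\mathcal J_t\mathcal J_s^{-1}V_k(\xi_s),\\
d\big(\mathcal J_s^{-1}V_k(\xi_s)\big)=\mathcal J_s^{-1}[V_0,V_k](\xi_s)ds+\sum_{j=1}^d\mathcal J_s^{-1}[V_j,V_k](\xi_s)\circ dB^j_s .
\end{gather*}
Look first at the martingale part and then at the drift. We see that $s\mapsto{\rm D}_s\la_t$ is a.s.\ constant on $[0,t]$ if and only if
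\begin{equation}\label{flat}
\kappa_{jk}(s,X_s,\la_s)=0\qquad\mbox{for all }s\le t\mbox{ and }0\le j,k\le d,\mbox{ a.s.}
\end{equation}

Split the path on $[0,t]$ into its endpoint $X_t$ and an independent Brownian bridge. For a.e.\ value of the endpoint, $\la_t$ is a $\mathbb D^{1,2}$ functional of the bridge, with derivative ${\rm D}_s\la_t-\frac1t\int_0^t{\rm D}_u\la_t\,du$. If this derivative vanishes, the functional is constant by the Gaussian Poincar\'e inequality. If the functional takes finitely many values, the derivative vanishes, because it vanishes a.e.\ on each level set. So \eqref{flat} implies that $\la_t$ is a function of $X_t$. Conversely, \eqref{flat} holds whenever the conditional law of $\la_t$ given $X_t$ is a.s.\ finitely supported.

If $n_3=0$, then \eqref{flat} holds for all $t$ by continuity. So $\la$ has one state and $\cT_1=0$. If $\cT_m=0$, then by \eqref{L1}, for a.e.\ $t$ and almost surely,
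\[
\min_{v_1,\dots,v_m\in\Sp}\int\min_i|\la-v_i|\ \PP(\la_t\in d\la\,|\,X_t)=0 .
\]
So the conditional law is supported on at most $m$ points. Then \eqref{flat} holds for a.e.\ $t$, and $n_3=0$. \qed

\section{The case with two players}\label{s-two}

When $N=2$ the ranks in \eqref{ranks} are $0$ or $1$. So Theorem \ref{t-N} covers every case and gives the following classification.

\begin{thm}\label{t-two}
Let $N=2$, let Assumptions \ref{a-QZ} and \ref{a-smooth} hold, and let $T\le T_0$. For each $\la_0\in\Sp$, exactly one of the following holds.

(i) $n_3=0$, and $L_m(\la_0)=0$ for all $m\ge1$.

(ii) $n_2=0$, $n_3=1$, and $L_m(\la_0)\asymp m^{-4/3}$.

(iii) $n_2=1$, and $L_m(\la_0)\asymp m^{-1}$.

\noindent If $d=1$, then (iii) does not occur.
\end{thm}

Case (i) occurs, for instance, when $G$ does not depend on $z$, since then $\la_t\equiv\la_0$. Case (iii) occurs in Example \ref{e-public}. We turn to case (ii).

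\subsection{The one dimensional case}

\begin{lem}\label{l-rot}
In the setting of Theorem \ref{t-two}, let $d=1$, $g=0$ and $\HH(t,x,z)=H(t,z)+\Sp$, where
\[
\pa_zH(t,0)=(T-t)\,\mathsf R,\qquad\mathsf R:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
Then $L_m(\la_0)\asymp m^{-4/3}$ for every $\la_0\in\Sp$.
\end{lem}

\begin{proof}
Here $G=H+\la$. On the slice $\{t=T\}$ we have $U=0$, $\zeta=0$ and $Q_1=0$, and hence $\sigma_1=\sigma_0=0$. By \eqref{PDE}, $\pa_tU=-H(T,0)-\la$ on this slice, which does not depend on $x$. Differentiating $\zeta=\pa_xU+\sigma_1\cdot\pa_\la U$ in $t$, we find $\pa_t\zeta=0$ there. Therefore
\[
\kappa_{01}(T,x,\la)=\pa_t\sigma_1(T,x,\la)=-\mathsf R^\top\la\neq0 .
\]
By continuity $n_3=1$, while $n_2=0$ because $d=1$.
\end{proof}

\begin{eg}\label{e-one}
Take the actions and the cost $\mathsf c$ of Example \ref{e-public}, with $N=2$, $d=1$ and $g=0$. With $j:=3-i$, let
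\[
b:=a_1+a_2,\qquad f_i:=(-1)^j(T-t)a_j-\mathsf c(a_i)+v_j^i-|v_1-v_2|^2 .
\]
Then $\HH=H+\Sp$, where $H_i=\log\cosh z^i+\big(z^i+(-1)^j(T-t)\big)\tanh z^j$. By Lemma \ref{l-rot}, for $T\le T_0$ the loss is of order $m^{-4/3}$ for all weights.
\end{eg}

\subsection{State dependent selectors}

Following \cite[\S4]{QZ}, let $\mathcal H_L$ be the set of adapted, possibly path dependent selectors $\tilde H(t,\mathbf x,z)\in\HH(t,\mathbf x_t,z)$ which are $L$-Lipschitz in $z$. Let $\mathcal H^{state}_L$ consist of the state dependent ones. Let $Y^{\tilde H}$ solve the BSDE with driver $\tilde H$ and terminal value $g(X_T)$. The Hamiltonian is called $L$-separable if it is the pointwise closure of a sequence in $\mathcal H^{state}_L$. Qiao and Zhang ask in \cite[Remark 4.9 (iii)]{QZ} whether
\begin{equation}\label{question}
{\rm cl}\big\{Y_0^{\tilde H}:\tilde H\in\mathcal H_L\big\}={\rm cl}\big\{Y_0^{\tilde H}:\tilde H\in\mathcal H^{state}_L\big\}.
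\end{equation}
The Hamiltonians of our first two examples are not globally Lipschitz, so we need one more game.

\begin{thm}\label{t-state}
For every sufficiently small $T$, there is a two player game with $d=1$ and compact action sets which has the following properties. Assumptions \ref{a-QZ} and \ref{a-smooth} hold, $\HH$ is $L$-separable for some $L$, and $L_m(\la_0)\asymp m^{-4/3}$ for every $\la_0\in\Sp$. In this game \eqref{question} fails.
\end{thm}

\begin{proof}
Let $\chi\in C_0^\infty(\R^2)$ equal $1$ near $0$, and put $H(t,z):=(T-t)\chi(z)\mathsf Rz$. We construct a game with $g=0$ and $\HH=H+\Sp$. Player $i$ chooses
\[
a_i\in[-1,1],\qquad\varphi_i=(\varphi_i^1,\varphi_i^2)\in[-\pi/2,\pi/2]^2,\qquad v_i\in\Sp,\qquad u_i\in\Sp .
\]
Put $S:=a_1^2+a_2^2+|\varphi_1-\varphi_2|^2+|v_1-v_2|^2$. With $j:=3-i$, let
\begin{align*}
b&:=a_1\cos\varphi_2^1+a_2\cos\varphi_1^2,\\
f_i&:=H_i(t,\tan\varphi_j)+v^i_j-a_i\sin\varphi^i_j-S\,\big(2+(-1)^iu_1\cdot u_2\big).
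\end{align*}
Here $\tan$ acts on each coordinate, and $H(t,\tan\varphi):=0$ on the boundary of the square. The data are continuous on a compact set.

Consider the static game at $(t,z)$. A profile with $S>0$ is not an equilibrium, since player $1$ would need $u_1=u_2$ and player $2$ would need $u_1=-u_2$. If $S=0$, then $a_1=a_2=0$, $\varphi_1=\varphi_2=:\varphi$ and $v_1=v_2=:v$. By a deviation, player $i$ gains $a_i(z^i\cos\varphi^i-\sin\varphi^i)$, minus a penalty between one and three times the new value of $S$. So the profile is an equilibrium if and only if $z^i\cos\varphi^i=\sin\varphi^i$ for both $i$, that is, $\tan\varphi=z$. Its payoff is then $H(t,z)+v$. By Proposition \ref{p-QZ} (i), $\HH=H+\Sp$.

The bounds which determine $T_0$ are uniform in $T\le1$, so Lemma \ref{l-rot} applies for small $T$. Let $L$ be the Lipschitz constant of $H$ in $z$. The selectors $H+v$, with $v$ in a countable dense subset of $\Sp$, show that $\HH$ is $L$-separable.

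Fix $\la_0$. The path dependent selector $H(t,z)+\la_t$ belongs to $\mathcal H_L$. By \eqref{YZ}, $Y_0$ lies in the left side of \eqref{question}. On the other hand, let $\tilde H\in\mathcal H^{state}_L$. By Lemma \ref{l-memory} (ii), $Z^{\tilde H}$ has one state. The construction of $\alpha$ in Step 3 of \S\ref{s-red}, with $\eta_t=y_t=\tilde H(t,X_t,Z^{\tilde H}_t)$, gives $Y_0^{\tilde H}\in\V^1$. So the right side of \eqref{question} is contained in $\V^1$. But $Y_0\notin\V^1$, by \eqref{max} and $L_1(\la_0)>0$.
\end{proof}

\subsection{Further discussions}

\begin{rem}
(i) The short horizon is used only in Propositions \ref{p-field} and \ref{p-red}. The tracking estimates in Propositions \ref{p-upper} and \ref{p-lower} hold on any horizon, for any $C_b^\infty$ fields $\sigma_0,\dots,\sigma_d$ tangent to $\Sp$. We do not know the order of $L_m$ for long horizons, or for Hamiltonians with finitely many values.

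(ii) For $N\ge3$, Theorem \ref{t-N} gives the exact order when $n_2=N-1$, when $n_2=0$ and $n_3=N-1$, and when $n_3=0$. The other cases remain open. The count in the Introduction suggests that each direction first reached by a bracket of degree $r$ multiplies the number of states needed for accuracy $\e$ by $\e^{-r/(2r-2)}$. This is only a conjecture.
\end{rem}

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{l-memory}.}
A square integrable process $\xi$ is $I$-driven if and only if, for a.e.\ $t$, $\xi_t$ is a.s.\ a function of $(X_t,I_t)$. To see this, take its conditional expectation given $(t,X_t,I_t)$ under $dt\times d\PP$. These processes form a closed subspace of $L^2(dt\times d\PP)$.

Let $\mathcal G_t$ be the completed $\sigma$-field generated by $I_t$ and $(X_u)_{u\ge t}$. By Definition \ref{d-memory}, $(X_u,I_u)$ is $\mathcal G_t$-measurable for $u\ge t$. By the independence of the increments of $X$, the conditional expectation given $\cF_t$ of an integrable $\mathcal G_t$-measurable variable is a function of $(X_t,I_t)$. This proves (i).

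Now let $\eta$ be square integrable and $I$-driven. Then $\Xi_t:=g(X_T)+\int_t^T\eta_sds$ is $\mathcal G_t$-measurable, so $Y_t^\eta=\E[\Xi_t|\cF_t]$ is $I$-driven. For $u>0$, so is
\[
\frac1u\E\big[\Xi_t(B_{(t+u)\wedge T}-B_t)^\top\big|\cF_t\big]=\frac1u\E\Big[\int_t^{(t+u)\wedge T}Z^\eta_sds\,\Big|\,\cF_t\Big].
\]
This process converges to $Z^\eta$ in $L^2(dt\times d\PP)$ as $u\to0$, so $Z^\eta$ is $I$-driven. Thus all Picard iterates of the BSDE in (ii), started from $0$, are $I$-driven, and so is their limit. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{p-field}.}
We use vanishing viscosity and Bernstein's method.

\medskip\noindent
{\bf Step 1.} Extend $G,\nu_0,\dots,\nu_d$ to $\la\in\R^N$, as functions homogeneous of degree $0$ multiplied by a fixed cutoff in $|\la|$. Let $D$ denote differentiation in $(x,\la)\in\R^{d+N}$, and put $\varsigma_k:=(\mathbf e_k,\nu_k)$. There is $c_1>0$ such that, if $|DU-Dg|\le c_1$, the map
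\[
z\mapsto\big(DU\,\varsigma_k(t,x,z,\la)\big)_{k}=\big(\pa_{x_k}U+D_\la U\,\nu_k(t,x,z,\la)\big)_{k}
\]
is a $\frac12$-contraction of the ball $\{|z|\le R_0-1\}$. Its fixed point $\zeta$ is a smooth function of $(t,x,\la,DU)$. With all coefficients evaluated at $z=\zeta$, consider for $\e\in(0,1]$ the system
\begin{equation}\label{viscous}
\cL U+G=0,\quad U(T,\cdot)=g,\qquad\cL:=\pa_t+\frac12\sum_{k=1}^dD^2[\varsigma_k,\varsigma_k]+\nu_0\cdot D_\la+\frac\e2\,{\rm tr}\,D^2 .
\end{equation}
It is quasilinear and uniformly parabolic, and all components have the same principal part. Schauder estimates and the contraction principle give a $C_b^\infty$ solution near $T$, see e.g.\ \cite[Chapter 8]{Lu}. It can be continued backward as long as $|DU-Dg|\le c_1/2$ and $D^2U$, $D^3U$ stay bounded. The maximum principle gives $|U|\le C$.

\medskip\noindent
{\bf Step 2.} We derive bounds independent of $\e$. For $j\ge2$, let $q_j^2:=\sum_k|\varsigma_k\cdot D(D^jU)|^2$. Let $\mathcal P_j$ denote polynomials in $|D^2U|,\dots,|D^jU|$ whose coefficients do not depend on $\e$.

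Differentiate $\zeta_k=DU\varsigma_k$ $j$ times. The derivative $D^{j+1}U$ appears only in $\varsigma_k\cdot D(D^jU)$. On the right side, $D^j\zeta$ appears only in $D_\la U\,\pa_z\nu_k\,D^j\zeta$, which can be absorbed on the left. The lower derivatives of $\zeta$ are bounded by $\mathcal P_j$. Hence
\[
|D^j\zeta|\le Cq_j+\mathcal P_j .
\]
Now differentiate \eqref{viscous} $j$ times. Apart from $\cL D^jU$, derivatives of $U$ of order above $j$ occur in two ways. One is through $D^j\zeta$, with a coefficient bounded by $C(1+|D^2U|)$. The other is when exactly one derivative falls on $\varsigma_k\otimes\varsigma_k$. Then one factor $\varsigma_k$ is left, so this term is bounded by $C(1+|D^2U|)q_j$. Therefore
\[
|\cL D^jU|\le C(1+|D^2U|)q_j+\mathcal P_j\quad(j\ge2),\qquad|\cL DU|\le C(1+|D^2U|)^2 .
\]
Give $D^iU$ the weight $i-1$. Every monomial in this $\mathcal P_j$ has weight at most $j+1$. So $\mathcal P_j$ is affine in $|D^jU|$ when $j\ge4$. By Young's inequality,
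\begin{equation}\label{Bernstein}
\cL|D^jU|^2\ge q_j^2-2|D^jU|\,|\cL D^jU|\ge-C(1+|D^2U|)^2|D^jU|^2-2|D^jU|\,\mathcal P_j .
\end{equation}

Let $\mathsf m(t):=\|D^2U(t)\|^2_\infty+\|D^3U(t)\|_\infty^2$. By the maximum principle, for a polynomial $\mathcal P$ independent of $\e$,
\[
\mathsf m(t)\le\mathsf m(T)+\int_t^T\mathcal P(\mathsf m(s))ds,\qquad\|DU(t)-Dg\|_\infty\le C\int_t^T(1+\mathsf m(s))ds .
\]
The constants here involve only three derivatives of $g$ and four derivatives of $G$. So for $T\le T_0$ the function $\mathsf m$ stays bounded, $|DU-Dg|\le c_1/4$, and the solution exists on $[0,T]$.

For $j\ge4$, \eqref{Bernstein} and Gronwall's lemma bound $D^jU$ on the same interval, by induction on $j$. The equation then bounds all derivatives in time. By the Arzel\`a-Ascoli theorem, along a sequence $\e\to0$ we obtain a $C_b^\infty$ solution of \eqref{viscous} with $\e=0$. For $\la\in\Sp$ this is \eqref{PDE}. \qed

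\end{document}
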